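# Exact recovery in AI-block models without uniform deviation inequalities

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When maxima are recorded at many sites, it is useful to group the sites whose extremes occur together (see, e.g., [2]). The source paper [1] gives this task a precise target, the Asymptotic Independence block (AI-block) model. It shows that an extreme value random vector in $\mathbb R^d$ has a finest partition into independent subvectors ([1, Theorem 1]). Its main result ([1, Corollary 1]) states that a thresholding algorithm recovers this partition from $n$ observations with high probability, provided that extremal correlations within clusters exceed a multiple of $\sqrt{\ln(d)/n}$. A later version covers block maxima of a $\varphi$-mixing process ([4, Theorem 2]).

The difficulty is that the estimator, the madogram of [6], is a function of ranks. In [1], the error due to ranking is bounded by the supremum of the marginal empirical processes. This calls for the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with Massart's constant [10], a substantial theorem even after the shorter proof of Reeve [11]. The analysis in [4] uses Hoeffding and McDiarmid inequalities for dependent sequences.

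We show that no supremum is needed. The madogram is unchanged when all ranks are shifted by the same amount. Averaging over this shift bounds the ranking error by the *areas* between the marginal empirical distribution functions and the diagonal. The whole error is then bounded by an average of deviations of ordinary sample means, and Jensen's inequality passes their exponential bound to this average.

The only concentration tool left is Hoeffding's lemma for one bounded variable, whose short proof is included. The constant $36$ in the threshold of [1] becomes $27/2$, and the failure probability $8d^{-2\gamma}$ becomes $d^{-2\gamma}$. With two small changes, the argument also proves the theorem of [4].

The ingredients are classical. The area identity is the equality of the two usual formulas for the Wasserstein distance on the line (see [7]). Applying Jensen's inequality to an average of dependent sample means is Hoeffding's device for $U$-statistics [8, Section 5]. The split into a ranking error and a sampling error is that of [1], and the deterministic analysis of the algorithm follows [1, 5]. Our contribution is to combine these so that uniform deviation inequalities disappear from the proof. The results of [1] on independence testing and on the SECO metric play no role in the recovery theorem and are not treated here.

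Throughout, $[\![d]\!]=\{1,\dots,d\}$ with $d\ge2$, and $x_+=\max(x,0)$. For $B\subseteq[\![d]\!]$, the subvector $\mathbf X^{(B)}=(X_j)_{j\in B}$ has distribution function $G^{(B)}$. For partitions $O,S$ of $[\![d]\!]$, we write $O\le S$ if $S$ refines $O$.

Section 2 sets up the model. Section 3 states the recovery theorem and its extension to dependent observations. Appendix A proves the main results, and Appendix B proves the extension.

## 2 The clustering model

### 2.1 Extremal correlation and madogram

Let $\mathbf X=(X_1,\dots,X_d)$ be an extreme value random vector with distribution function $G$ and continuous margins $G_j$. For $a,b\in[\![d]\!]$, the variables $U=G_a(X_a)$ and $V=G_b(X_b)$ are uniform on $[0,1]$. By max-stability,

$$\mathbb P\{\max(U,V)\le t\}=t^{\theta(a,b)},\qquad t\in[0,1],$$

where $\theta(a,b)\in[1,2]$ is the extremal coefficient. The extremal correlation $\chi(a,b)=2-\theta(a,b)$ lies in $[0,1]$, and it vanishes if $X_a$ and $X_b$ are independent. The madogram [6] is

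$$\nu(a,b)=\tfrac12\mathbb E|U-V|=\mathbb E\max(U,V)-\tfrac12=\frac12-\frac1{1+\theta(a,b)}.$$

Therefore

$$\chi(a,b)=h(\nu(a,b)),\qquad\text{where}\quad h(x)=3-\frac1{1/2-x},\quad 0\le x<\tfrac12 .$$

We have $h(1/6)=0$, $h<0$ on $(1/6,1/2)$, and $-9\le h'<0$ on $[0,1/6]$. Hence

$$|h(x)_+-h(y)_+|\le 9|x-y|,\qquad x,y\in[0,1/2). \tag{1}$$

Taking the positive part amounts to truncating the madogram at $1/6$, as is done in [3]. We use it only in the analysis.

### 2.2 AI-block models

For a partition $O$ of $[\![d]\!]$, write $\mathbf X\sim O$ if the subvectors $\mathbf X^{(B)}$, $B\in O$, are mutually independent. Subvectors of $\mathbf X$ are again extreme value vectors, so this is the AI-block model of [1].

**Theorem 1.** *There is a unique partition $\bar O$ such that, for every partition $O$, $\mathbf X\sim O$ if and only if $O\le\bar O$.*

This is the identifiability result of [1]. It is known to hold for every random vector (see [9, Theorem 1]), and we prove it to keep the paper self-contained.

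The blocks of $\bar O$ are called clusters, and $a\sim b$ means that $a$ and $b$ lie in the same cluster. In particular, $\chi(a,b)=0$ if $a\not\sim b$. Separation is measured by the minimal extremal correlation

$$\mathrm{MECO}=\min\{\chi(a,b):a\sim b,\ a\ne b\},\qquad \min\emptyset=+\infty .$$

## 3 Exact recovery of separated clusters

### 3.1 Independent observations

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of $\mathbf X$, with ranks $R_{i,a}=\#\{j:X_{j,a}\le X_{i,a}\}$. The estimators of [1] are

$$\hat\nu(a,b)=\frac1{2n}\sum_{i=1}^n\frac{|R_{i,a}-R_{i,b}|}{n}\in[0,1/2),\qquad \hat\chi(a,b)=h(\hat\nu(a,b)). \tag{2}$$

This is the normalisation of [1, Appendix B.2]; the display in Section 4 of that paper omits the factor $1/2$. Note that $\hat\chi(a,b)\le1=\hat\chi(a,a)$.

**Algorithm 1** ([1], adapted from [5]). Fix a threshold $\alpha$ and start from $S=[\![d]\!]$. While $S\neq\emptyset$, repeat the following steps.

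1. If $|S|=1$, set $B=S$.
2. Otherwise, choose distinct $a,b\in S$ maximising $\hat\chi(a,b)$. If $\hat\chi(a,b)<\alpha$, set $B=\{a\}$. If not, set $B=\{s\in S:\hat\chi(a,s)\wedge\hat\chi(b,s)\ge\alpha\}$.
3. Add $B$ to the output partition $\hat O$ and remove it from $S$.

The algorithm succeeds whenever the threshold classifies every pair correctly.

**Proposition 1.** *Suppose that, for all distinct $a,b$, we have $\hat\chi(a,b)>\alpha$ if $a\sim b$ and $\hat\chi(a,b)<\alpha$ otherwise. Then $\hat O=\bar O$.*

The probabilistic work is contained in the next bound, which uses only the continuity of the margins.

**Proposition 2.** *For distinct $a,b\in[\![d]\!]$ and $x>0$,*

$$\mathbb P\left\{|\hat\nu(a,b)-\nu(a,b)|\ge\tfrac32x\right\}\le2e^{-2nx^2}.$$

A union bound now gives the main theorem.

**Theorem 2 (Exact recovery).** *Let $n\ge1$, $\gamma>0$ and*

$$\tau=\frac{27}2\sqrt{\frac{(1+\gamma)\ln d}{n}} .$$

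*If $\alpha\ge\tau$, $\eta\ge\alpha+\tau$ and $\mathrm{MECO}>\eta$, then*

$$\mathbb P\{\hat O=\bar O\}>1-d^{-2\gamma}.$$

**Remark 1.** Corollary 1 of [1] concerns the same estimator and algorithm. It has $36$ in place of $27/2$ and $1-8d^{-2\gamma}$ in place of $1-d^{-2\gamma}$, so it follows from Theorem 2. Assumption A of [1] need not be imposed separately.

### 3.2 Block maxima of a mixing process

We turn to the setting of [4]. Let $(\mathbf Z_t)_{t\in\mathbb Z}$ be a strictly stationary process with continuous margins, in the max-domain of attraction of $\mathbf X$. Its mixing coefficients are

$$\varphi(r)=\sup\big\{|\mathbb P(B\mid A)-\mathbb P(B)|:\ A\in\sigma(\mathbf Z_t,t\le0),\ \mathbb P(A)>0,\ B\in\sigma(\mathbf Z_t,t\ge r)\big\}.$$

Compute (2) from the $n$ componentwise block maxima

$$\mathbf Y_i=\max_{(i-1)m<t\le im}\mathbf Z_t,\qquad i=1,\dots,n.$$

Let $\nu_m(a,b)$ be the madogram of $\mathbf Y_1$, that is, $\frac12\mathbb E|U-V|$ computed from $\mathbf Y_1$ and its own margins. Define the bias

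$$d_m=\max_{a\ne b}|h(\nu_m(a,b))-\chi(a,b)| .$$

**Theorem 3.** *If $\Phi=\sum_{r\ge1}\varphi(r)<\infty$, then Theorem 2 holds for the block maxima with*

$$\tau=d_m+\frac{81}2(1+2\Phi)\sqrt{\frac{(1+\gamma)\ln d}{n}} .$$

**Remark 2.** This implies [4, Theorem 2], where the number of blocks is called $k$. That theorem assumes $\varphi(r)\le\lambda r^{-\zeta}$ with $\zeta>1$, so that $\Phi\le\lambda\zeta/(\zeta-1)$, and its threshold has additional terms of order $k^{-1/2}$ and $k^{-1}$. The algorithm of [4] treats the case $\hat\chi(a,b)=\alpha$ differently, which is immaterial under the strict inequalities of Proposition 1.

## A Proofs of the main results

We begin with the two statements about partitions. For the first, it suffices to maximise the number of blocks.

**Proof of Theorem 1.** The one-block partition satisfies $\mathbf X\sim O$. Among the partitions with this property, choose $\bar O$ with the most blocks. If $\mathbf X\sim O$, then

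$$G(\mathbf x)=\prod_{A\in\bar O}G^{(A)}(\mathbf x^{(A)})=\prod_{A\in\bar O}\ \prod_{B\in O,\ A\cap B\neq\emptyset}G^{(A\cap B)}(\mathbf x^{(A\cap B)}).$$

So the nonempty sets $A\cap B$ also form a partition into independent subvectors. By maximality no $A$ is split, that is, $O\le\bar O$. Conversely, merging blocks preserves independence. Two partitions with the stated property refine each other, so they are equal. □

For the second, we check that the algorithm only ever removes whole clusters.

**Proof of Proposition 1.** Suppose that $S$ is a union of clusters, as it is initially. If $|S|=1$, then $S$ is a cluster. Otherwise, let $(a,b)$ be the chosen pair. If $\hat\chi(a,b)<\alpha$, then all pairs in $S$ lie below the threshold, so $\{a\}$ is a cluster. If $\hat\chi(a,b)\ge\alpha$, then $a\sim b$, and $\hat\chi(a,s)\wedge\hat\chi(b,s)\ge\alpha$ holds exactly for $s$ in their cluster. This includes $s=a,b$, since the diagonal entries equal $1\ge\hat\chi(a,b)$. Each step therefore removes one cluster. □

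We now come to the central argument. It uses Hoeffding's lemma [8]: if $W$ takes values in an interval of length $c$, then

$$\mathbb E\,e^{\lambda(W-\mathbb EW)}\le e^{\lambda^2c^2/8},\qquad\lambda\in\mathbb R. \tag{3}$$

Indeed, the logarithm $\psi(\lambda)$ of the left side satisfies $\psi(0)=\psi'(0)=0$. Moreover, $\psi''(\lambda)$ is the variance of $W$ under the probability with density proportional to $e^{\lambda W}$. This variance is at most $c^2/4$, since $W$ stays within $c/2$ of the midpoint of the interval.

**Proof of Proposition 2.** Put $U_i=G_a(X_{i,a})$ and $V_i=G_b(X_{i,b})$. Almost surely, neither sample has ties, and their ranks are $R_{i,a}$ and $R_{i,b}$. Define functions with values in $[0,1]$ by

$$f_t(u,v)=\begin{cases}\mathbf 1\{u\le t\},&0\le t\le1,\\ \mathbf 1\{v\le t-1\},&1<t\le2,\\ |u-v|,&2<t\le3,\end{cases}$$

and set

$$\varepsilon_t=\frac1n\sum_{i=1}^nf_t(U_i,V_i)-\mathbb Ef_t(U_1,V_1),\qquad M=\frac13\int_0^3|\varepsilon_t|\,dt .$$

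*Step 1: the error is at most $3M/2$.* Let $F_n$ be the empirical distribution function of the $U_i$. For $0<s\le1$, let $q(s)$ be the $\lceil ns\rceil$-th smallest of them, so that $q(s)\le t$ if and only if $s\le F_n(t)$. Integrating $|\mathbf 1\{q(s)\le t\}-\mathbf 1\{s\le t\}|$ over the unit square in both orders gives

$$\int_0^1|q(s)-s|\,ds=\int_0^1|F_n(t)-t|\,dt=\int_0^1|\varepsilon_t|\,dt. \tag{4}$$

Since $q=U_i$ on $\big((R_{i,a}-1)/n,\,R_{i,a}/n\big]$, this reads

$$\frac1n\sum_{i=1}^n\int_0^1\Big|\frac{R_{i,a}-w}n-U_i\Big|\,dw=\int_0^1|\varepsilon_t|\,dt .$$

The same identity holds for the $V_i$, with $\int_1^2$ on the right. A common shift $w$ cancels in a difference of ranks, so the triangle inequality gives

$$\left|\frac{|R_{i,a}-R_{i,b}|}n-|U_i-V_i|\right|\le\Big|\frac{R_{i,a}-w}n-U_i\Big|+\Big|\frac{R_{i,b}-w}n-V_i\Big|. \tag{5}$$

Averaging over $i$ and over $w\in[0,1]$ shows that $2\hat\nu(a,b)$ is within $\int_0^2|\varepsilon_t|\,dt$ of $n^{-1}\sum_i|U_i-V_i|$. By definition, this sample mean is at distance $\int_2^3|\varepsilon_t|\,dt$ from $2\nu(a,b)$. Thus

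$$|\hat\nu(a,b)-\nu(a,b)|\le\tfrac32M. \tag{6}$$

*Step 2: the tail of $M$.* For each fixed $t$, independence and (3) give

$$\mathbb E\,e^{\lambda\varepsilon_t}\le e^{\lambda^2/(8n)},\qquad\lambda\in\mathbb R. \tag{7}$$

By Jensen's inequality and $e^{|y|}\le e^y+e^{-y}$, for $\lambda>0$,

$$\mathbb E\,e^{\lambda M}\le\frac13\int_0^3\mathbb E\,e^{\lambda|\varepsilon_t|}\,dt\le2e^{\lambda^2/(8n)} .$$

Markov's inequality with $\lambda=4nx$ yields $\mathbb P\{M\ge x\}\le2e^{-2nx^2}$. Together with (6), this proves the claim. □

It remains to apply this bound to every pair.

**Proof of Theorem 2.** Let $x=\sqrt{(1+\gamma)\ln(d)/n}$. By Proposition 2, the inequalities $|\hat\nu(a,b)-\nu(a,b)|<3x/2$ hold for all $a\ne b$, outside an event of probability at most

$$\binom d2\cdot2d^{-2(1+\gamma)}<d^{-2\gamma}.$$

When they hold, (1) and $\chi\ge0$ give $|\hat\chi(a,b)_+-\chi(a,b)|<\tau$ for all $a\ne b$. If $a\not\sim b$, then $\chi(a,b)=0$, so $\hat\chi(a,b)<\tau\le\alpha$. If $a\sim b$, then $\hat\chi(a,b)_+>\eta-\tau\ge\alpha>0$, so $\hat\chi(a,b)>\alpha$. Proposition 1 gives $\hat O=\bar O$. □

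## B Proof of the extension to mixing processes

Independence of the observations was used twice: to obtain (7) and to exclude ties. We replace the first use by the standard martingale proof of Hoeffding's inequality under mixing (compare [12]). Ties cost a factor of $3$.

**Proof of Theorem 3.** Fix $a\ne b$. The margins of $\mathbf Y_1$ are continuous, because a maximum of finitely many atomless variables is atomless. Define $U_i,V_i,F_n,q,\varepsilon_t$ and $M$ as in Appendix A, using the $\mathbf Y_i$ and their margins. Put $\kappa=1+2\Phi$.

*Sample means.* Fix $t$ and write $W_i=f_t(U_i,V_i)$. Let $\mathcal F_i=\sigma(\mathbf Z_1,\dots,\mathbf Z_{im})$, with $\mathcal F_0$ trivial. For $j>i$, block $j$ starts $(j-i-1)m+1\ge j-i$ steps after time $im$. Hence, for every $A\in\mathcal F_i$ of positive probability,

$$|\mathbb E[W_j\mid A]-\mathbb EW_j|\le\int_0^1\big|\mathbb P(W_j>s\mid A)-\mathbb P(W_j>s)\big|\,ds\le\varphi(j-i).$$

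It follows that $|\mathbb E[W_j\mid\mathcal F_i]-\mathbb EW_j|\le\varphi(j-i)$ almost surely. The $\mathcal F_i$-measurable variable

$$T_i=W_i+\sum_{j=i+1}^n\big(\mathbb E[W_j\mid\mathcal F_i]-\mathbb EW_j\big)$$

therefore lies in $[-\Phi,1+\Phi]$, an interval of length $\kappa$. Telescoping the conditional expectations of $\sum_jW_j$ gives

$$n\varepsilon_t=\sum_{i=1}^n\big(T_i-\mathbb E[T_i\mid\mathcal F_{i-1}]\big).$$

Applying (3) conditionally on $\mathcal F_{n-1},\dots,\mathcal F_0$ in turn, we obtain $\mathbb E\,e^{\lambda\varepsilon_t}\le e^{\lambda^2\kappa^2/(8n)}$. Step 2 of the proof of Proposition 2, applied to $\varepsilon_t/\kappa$, now gives

$$\mathbb P\{M\ge\kappa x\}\le2e^{-2nx^2},\qquad x>0. \tag{8}$$

*Ties.* Identity (4) remains valid with ties, and $R_{i,a}/n=F_n(U_i)$ almost surely. Let $u$ be a value taken by a proportion $p>0$ of the $U_i$, and put $r=F_n(u)$. Then $q=u$ on $I=(r-p,r]$. Integrate $|r-u|\le|s-u|+(r-s)$ over $s\in I$. Since $\int_I|s-u|\,ds\ge p^2/4$, we get

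$$p\,|r-u|\le\int_I|s-u|\,ds+\frac{p^2}2\le3\int_I|s-q(s)|\,ds .$$

Summing over the distinct values $u$ and using (4) gives

$$\frac1n\sum_{i=1}^n\Big|\frac{R_{i,a}}n-U_i\Big|\le3\int_0^1|\varepsilon_t|\,dt,$$

and likewise for the $V_i$, with $\int_1^2$ on the right. Using (5) with $w=0$, we obtain $|\hat\nu(a,b)-\nu_m(a,b)|\le\frac92M$ in place of (6).

*Conclusion.* By (1) and $\chi\ge0$,

$$|\hat\chi(a,b)_+-\chi(a,b)|\le9\,|\hat\nu(a,b)-\nu_m(a,b)|+d_m\le\tfrac{81}2M+d_m .$$

Take $x=\sqrt{(1+\gamma)\ln(d)/n}$ in (8) and sum over the $\binom d2$ pairs. With probability greater than $1-d^{-2\gamma}$, we have $|\hat\chi(a,b)_+-\chi(a,b)|<\tau$ for all $a\neq b$. As in the proof of Theorem 2, Proposition 1 then gives $\hat O=\bar O$. □
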